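\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$}

\begin{document}

\title{Optimal robustness of depth imputation\\ under missingness at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a fraction $\eps$ of outliers can bias the best possible imputation when values are missing at random, with arbitrary patterns and an unknown mechanism. The error of an imputed value is measured by the Tukey depth it loses in the true conditional distribution. If each row is complete with conditional probability at least $\delta\ne1/2$, the nonparametric minimax bias has exact order $\eps^{\gamma(\delta)}$ in every dimension $d\ge d_0(\delta)$. The exponent is explicit. It equals $1$ for $\delta>1/2$, is smaller than $1$ for $\delta<1/2$, equals $3/4$ at $\delta=1/9$, and tends to $1/2$ as $\delta\to0$. The same exponent governs the dimension-free bias over the elliptical family, whereas for the normal family the bias is linear in $\eps$ for every $\delta$. The bound is attained by a depth imputation which does not know $\eps$, uses no model for the mechanism, and needs no moments.
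\end{abstract}

\section{Introduction}

Incomplete data sets often contain outliers as well. An imputation method should therefore remain valid when the probability of a value being missing depends on the observed values, that is, under missingness at random (MAR, \citealp{Rubin76}). It should also change little when a fraction $\eps$ of the rows is arbitrary \citep{Huber64}.

\citet{MJH20} proposed imputation by data depth with both aims in mind, and with a third: to replace the normal model by the elliptical family, or by no model at all. They proved consistency under ellipticity when a single row or a single column is incomplete. Resistance to outliers and behavior under MAR were studied in separate simulations. This leaves open whether any method can achieve the three aims together.

Two lines of work bear on the question. The first concerns contamination. For complete data, depth-based estimators have bias of order $\eps$ in any dimension \citep{CGR18}. For values missing completely at random (MCAR), see \citet{DYZ12} and the minimax theory of \citet{Ma24}, who also treat regression with a MAR response. The second line concerns general, non-monotone MAR. \citet{CAN26} and \citet{Zou26} show that complete-data Hellinger rates can be retained if the probability of a complete row is bounded below. The latter paper also allows contamination of the mechanism, with all rows still drawn from the target law. Outliers, however, can move a distribution by about $\sqrt\eps$ in Hellinger distance, so arguments in this metric only lead to a bias of order $\sqrt\eps$.

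Here we show that the correct order is in general neither $\eps$ nor $\sqrt\eps$, and we compute it. Once the probability of a complete row may fall below one half, no imputation method has bias linear in $\eps$. Uniformly in the dimension, this is so even for exactly elliptical data.

A small example shows the cause. Let a row of level $n\le N$ be a random permutation of $(n-1,n,n)$, and let level $n$ have probability proportional to $4^n$. With probability $1/28$ the row is complete, and otherwise one random coordinate is seen. Multiply the probability of level $n$ by $1+a_n$. To first order, a change of the MAR mechanism hides this perturbation at every interior level where
\[
3a_{n-1}+13a_n+12a_{n+1}=0 .
\]
One solution is $a_n\propto(-1/3)^n$. The probability displaced at level $n$ then \emph{grows} like $(4/3)^n$. Outliers of mass $4^{-N}$ at the lowest level can thus account for a change of size $3^{-N}$ in the bulk of the data. Our lower bounds optimize such cascades, and our upper bound shows that nothing worse can happen.

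Section~\ref{sec:main} introduces the model and states the main theorem. Section~\ref{sec:upper} gives the upper bounds and a procedure that attains them. Section~\ref{sec:lower} gives the lower bounds, first in fixed dimension and then for the elliptical family. Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the supplementary materials that follow the references.

\section{Imputation by depth under contamination}\label{sec:main}

\subsection{Missing values and outliers}

Let $X\sim P$ be a random vector in $\R^d$ and $[d]=\{1,\dots,d\}$. An observed row is $O=(S,X_S)$, where $S\subseteq[d]$ is the set of observed coordinates. As in \citet{Ma24}, MAR is understood as an almost sure property.

\begin{definition}
A mechanism $g$ is a family of measurable functions $g_S(x_S)\ge0$, $S\ne[d]$, completed by $g_{[d]}(x)=1-\sum_{S\neq[d]}g_S(x_S)$. We write $g\in\G_\delta(P)$ if $g_{[d]}\ge\delta$ holds $P$-almost surely. Then $P_g$ denotes the law of $O$ when pattern $S$ is chosen with conditional probability $g_S(X_S)$.
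\end{definition}

The sample $O_1,\dots,O_n$ is drawn i.i.d.\ from
\begin{equation}\label{eq:model}
R=(1-\eps)P_g+\eps H,\qquad g\in\G_\delta(P),\quad 0\le\eps\le1/2,
\end{equation}
where $H$ is any law of complete or incomplete rows. We write $\TV$ for the total variation distance and $h$ for the Hellinger distance, with $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between occurrences.

\subsection{The depth deficit}

The depth $D^T(z|\mu)$ of \citet{Tukey75} is the infimum of $\mu$ over the closed halfspaces containing $z$. For disjoint $S,J\subseteq[d]$ with $J\neq\varnothing$, let $P^{x_S}$ be the conditional law of $X_J$ given $X_S=x_S$.

\begin{definition}
The depth deficit of an imputation rule $y:\R^S\to\R^J$ is
\[
L_{S,J}(y|P)=\E\Bigl[\,\sup_z D^T(z|P^{X_S})-D^T\bigl(y(X_S)|P^{X_S}\bigr)\Bigr].
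\]
The minimax bias over a class $\mathcal P$ is
\[
B(\mathcal P,\delta,\eps)=\max_{S,J}\ \inf_{(\hat y_n)}\ \sup_{P\in\mathcal P,\ g\in\G_\delta(P),\ H}\ \limsup_{n\to\infty}\ \E\,L_{S,J}(\hat y_n|P),
\]
where $\hat y_n$ is any rule computed from a sample of size $n$ from \eqref{eq:model}.
\end{definition}

The deficit is free of units and requires no moments. For an elliptical density with center $\mu$ and shape $\Sigma$, it vanishes at the rule $\mu_J+\Sigma_{J,S}\Sigma_{S,S}^{-1}(x_S-\mu_S)$. This is the limit in the consistency theorems of \citet{MJH20}.

\subsection{The robustness exponent}

For $1<p\le2$ let
\[
M_p=\max_{0\le w\le1}\frac{w^{p-1}-w}{1+w^p}.
\]
This constant is known from the study of the numerical index of $L_p$ spaces \citep{MMP11}. It decreases continuously and strictly from $1$ to $0$ as $p$ runs from $1$ to $2$.

\begin{definition}
For $0<\delta<1/2$ put $\gamma(\delta)=1/p$, where $p\in(1,2)$ solves
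\[
M_p^2=\frac{\delta}{1-\delta}.
\]
For $1/2\le\delta\le1$ put $\gamma(\delta)=1$.
\end{definition}

Thus $\gamma=\gamma(\delta)$ is continuous and nondecreasing, with limit $1/2$ at zero. Since $M_{4/3}^2=1/8$, we have $\gamma(1/9)=3/4$.

Let $\mathcal A_d$ be the class of laws on $\R^d$ with an almost everywhere continuous density. Let $\mathcal E_d$ and $\mathcal N_d$ consist of its elliptical and its normal members. Theorem~\ref{thm:main} is the main result.

\begin{theorem}[Minimax bias]\label{thm:main}
Let $\delta\in(0,1]$, $\delta\neq1/2$, and $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] For every $d$, $B(\mathcal A_d,\delta,\eps)\le C\eps^{\gamma(\delta)}$.
\item[(b)] There is $d_0(\delta)$ such that $B(\mathcal A_d,\delta,\eps)\ge c\,\eps^{\gamma(\delta)}$ for every $d\ge d_0(\delta)$.
\item[(c)] As $\eps\to0$, $\sup_dB(\mathcal E_d,\delta,\eps)=\eps^{\gamma(\delta)+o(1)}$.
\item[(d)] For every $d$, $c\,\eps\le B(\mathcal N_d,\delta,\eps)\le C\eps$.
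\end{itemize}
\end{theorem}

Since $B$ is monotone in $\delta$, the bias at $\delta=1/2$ is $\eps^{1+o(1)}$ for all three classes.

\section{Which imputations attain the bound?}\label{sec:upper}

\subsection{Stability of the full-data law}

For $g\in\G_\delta(P)$ and $a\in L_1(P)$, write $a_S=\E[a(X)|X_S]$ and
\begin{equation}\label{eq:T}
Ta=T_{P,g}\,a=\sum_Sg_Sa_S=a+\sum_{S\ne[d]}g_S(a_S-a).
\end{equation}
This is the information operator $a\mapsto\E[\E[a|O]|X]$ of semiparametric theory, a contraction on every $L_q(P)$. Its invertibility on $L_2(P)$ is classical \citep[see][]{vdLR03}. Outliers are small in $L_1$, and the exponent enters through the following estimate.

\begin{proposition}[Inverse of the information operator]\label{prop:op}
Let $\delta\ne1/2$. The operator $T$ is invertible on $L_2(P)$ with $\|T^{-1}\|\le1/\delta$, and
\[
\|T^{-1}f\|_1\le C\|f\|_1^{\gamma(\delta)}\qquad\text{whenever }|f|\le4 .
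\]
\end{proposition}

The proof pairs $Tb$ with a power of $b$ and reduces the resulting bound to a two-point inequality. This device comes from the $L_p$ theory of symmetric Markov semigroups \citep{LP95}.

Theorem~\ref{thm:stab} turns the linear estimate into a comparison of two models with unrelated mechanisms. Contamination enters with the exponent $\gamma$, while Hellinger error, which will represent sampling noise, enters linearly.

\begin{theorem}[Stability]\label{thm:stab}
Let $\delta\ne1/2$, let $P,Q$ be any laws on $\R^d$, and let $g\in\G_\delta(P)$, $g'\in\G_\delta(Q)$. If $\TV(R,P_g)\le\eps$ and $\TV(R',Q_{g'})\le\eps$, then
\begin{equation}\label{eq:stab}
\TV(P,Q)\le C_0\bigl\{\eps^{\gamma}+h(R,R')\bigr\},
\end{equation}
where $C_0\ge1$ depends only on $\delta$.
\end{theorem}

\subsection{Fixed points of stochastic imputation}

Iterative methods alternate between imputing and refitting. Following \citet{Efron67}, call $Q$ \emph{self-consistent} for $R$ if a row drawn from $R$, and completed by a draw from the conditional law under $Q$, has law $Q$. At the population level, every such fixed point has the optimal order of bias, with no knowledge of $\eps$ or $\delta$.

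\begin{corollary}\label{cor:fixed}
In model \eqref{eq:model} with $\delta\ne1/2$, suppose that $g_{[d]}\ge\delta$ everywhere. Then every $Q$ that is self-consistent for $R$ satisfies $\TV(P,Q)\le C\eps^\gamma$.
\end{corollary}

\subsection{A finite-sample procedure}\label{ssec:alg}

We combine Theorem~\ref{thm:stab} with estimation by pairwise tests \citep{LeCam73,Birge06}. Fix countably many distinct candidate laws $P_i$ with densities, and weights $\pi_i>0$ with $\sum_i\pi_i\le1$. Let $\mathcal C_i(s)$ be the set of laws $R$ such that
\[
h(R,R')\le s\quad\text{and}\quad\TV\bigl(R',(P_i)_g\bigr)\le s^{1/\gamma}\qquad\text{for some $R'$ and some $g\in\G_\delta(P_i)$}.
\]
This set is convex, because $(P_i)_g$ is affine in $g$ and both $h^2$ and $\TV$ are jointly convex. For this reason the mechanism need not be estimated. The procedure has three steps.
\begin{enumerate}
\item For $i<j$ put $s_{ij}=\TV(P_i,P_j)/(4C_0)$. Test $\mathcal C_i(s_{ij})$ against $\mathcal C_j(s_{ij})$ by the rule \eqref{eq:test} below.
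\item Let $\rho_i=\sup\{\TV(P_i,P_j):j\text{ beats }i\}$, with $\sup\varnothing=0$. Let $\hat P$ be the first candidate with $\rho_i\le\inf_j\rho_j+1/n$.
\item Impute with a measurable choice $\hat y_n(x_S)$ of a point of maximal Tukey depth in $\hat P^{x_S}$.
\end{enumerate}

\begin{theorem}[Finite-sample bound]\label{thm:finite}
In model \eqref{eq:model} with $\delta\neq1/2$, let $i$ be any index with $g\in\G_\delta(P_i)$, and let $x\ge1$. With probability at least $1-e^{-x}$,
\[
\TV(\hat P,P)+\max_{S,J}L_{S,J}(\hat y_n|P)\le C\biggl\{\eps^\gamma+h(P,P_i)+\sqrt{\frac{\log(1/\pi_i)+x}{n}}\biggr\}.
\]
\end{theorem}

The condition on $i$ holds if $P_i\ll P$, and it holds for all $i$ if $P$ has a positive density. In the latter case, suppose $P$ belongs to a class with a Hellinger $\eta_n$-net of at most $\exp(n\eta_n^2)$ elements, where $n\eta_n^2\ge1$. The error is then of order $\eta_n+\eps^\gamma$, and $\eta_n$ is the usual complete-data rate. The bound on $\TV(\hat P,P)$ also covers imputation by draws from $\hat P^{x_S}$.

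\subsection{The normal model}

Likelihood ratios of normal laws cannot carry a long cascade, and linear stability holds for all $\delta$.

\begin{proposition}[Normal laws]\label{prop:normal}
There is an absolute constant $C_1$ such that, for nondegenerate normal laws $P,Q$ in any dimension, $\delta\in(0,1]$, $g\in\G_\delta(P)$ and $g'\in\G_\delta(Q)$,
\[
\TV(P,Q)\le C_1\delta^{-2}\,\TV(P_g,Q_{g'}).
\]
\end{proposition}

\section{Lower bounds}\label{sec:lower}

\subsection{An extremal cascade}

Proposition~\ref{prop:lin} reduces the search for indistinguishable models to a linear problem.

\begin{proposition}[Hiding a perturbation]\label{prop:lin}
Let $\bar g\in\G_\delta(P)$ and let $Q=(1+a)P$ be a probability law with $a\in L_2(P)$. There are mechanisms $g,g'$, with $g_S,g'_S\le\bar g_S$ everywhere for $S\neq[d]$, such that $P_g$ and $Q_{g'}$ agree on incomplete rows and
\[
\TV(P_g,Q_{g'})\le\|T_{P,\bar g}\,a\|_1+\|a\|_2^2 .
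\]
\end{proposition}

Let $\delta<1/2$ and $p=1/\gamma$. Let $w\in(0,1)$ attain the maximum that defines $M_p$. For $N\ge1$ put
\[
\alpha=\frac1{1+w^p},\qquad\beta=1-\alpha,\qquad\kappa=\frac{w^p-w^2}{1+w^p}\in(0,1),\qquad\tau=w^{2N}.
\]
Consider states $i=0,\dots,2N+1$, with probabilities $m_i$ summing to one and perturbations $a_i$ given by
\[
m_i=m_{2N+1-i}=m_Nw^{2p(N-i)},\qquad a_i=-a_{2N+1-i}=-\tfrac12(-1)^{N-i}w^{2i}\qquad(0\le i\le N).
\]
Then $m_N\ge c$, $\sum_i m_ia_i=0$ and $a_{N+1}-a_N=\tau$.

For $e=0,\dots,2N$, \emph{link} $e$ stands for an incomplete observation that is compatible only with states $e$ and $e+1$. These states produce it with probabilities $u_e$ and $u'_e$, where
\[
(u_e,u'_e)=(1-\delta)\times\begin{cases}(\alpha,\beta),&e<N,\\ \bigl(\alpha(1-\kappa),\alpha(1-\kappa)\bigr),&e=N,\\ (\beta,\alpha),&e>N.\end{cases}
\]
Quantities indexed by the nonexistent links $-1$ and $2N+1$ are zero. Note that $u_i+u'_{i-1}\le1-\delta$. The conditional mean of $a$ on a link, and the flow through it, are
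\[
b_e=\frac{m_eu_ea_e+m_{e+1}u'_ea_{e+1}}{m_eu_e+m_{e+1}u'_e},\qquad F_e=m_eu_e(a_e-b_e)=m_{e+1}u'_e(b_e-a_{e+1}).
\]
In this scheme \eqref{eq:T} reads $m_i(Ta)_i=m_ia_i-F_i+F_{i-1}$.

\begin{proposition}[The cascade]\label{prop:ladder}
Uniformly in $N$,
\begin{gather}
\sum_im_ia_i^2+\sum_i|m_ia_i-F_i+F_{i-1}|\le C\tau^p,\label{eq:lad1}\\
|F_e|\ge c\,\tau\min\Bigl\{\sum_{i\le e}m_i,\ \sum_{i>e}m_i\Bigr\}.\label{eq:lad2}
\end{gather}
\end{proposition}

A perturbation of size $\tau$ in the bulk is thus hidden by contamination of size $\tau^p$.

\subsection{Fixed dimension}

Theorem~\ref{thm:table} realizes the cascade with a number of variables that does not depend on its length. The outliers can be taken to be complete rows, as in the experiments of \citet{MJH20}.

\begin{theorem}[Nonparametric lower bound]\label{thm:table}
Let $\delta<1/2$. There is $d_0(\delta)$ such that, for $d\ge d_0(\delta)$ and $0<\eps\le1/2$, there exist $P,Q\in\mathcal A_d$, $g\in\G_\delta(P)$, $g'\in\G_\delta(Q)$ and $S,J$ with
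\[
\TV(P_g,Q_{g'})\le\eps,\qquad\inf_y\bigl\{L_{S,J}(y|P)+L_{S,J}(y|Q)\bigr\}\ge c\,\eps^{\gamma(\delta)} .
\]
Moreover, $P_g$ and $Q_{g'}$ agree on incomplete rows.
\end{theorem}

\subsection{The elliptical family}

Under ellipticity the ideal imputation depends only on $(\mu,\Sigma)$, so one might expect the same behavior as in the normal model. Theorem~\ref{thm:ell} shows otherwise. The cascade is placed in the radial distribution, and the mechanism converts the resulting ambiguity about the radius into an ambiguity about the shape.

\begin{theorem}[Elliptical lower bound]\label{thm:ell}
Let $0<\delta<\delta'<1/2$ and $0<\eps\le1/2$. There exist $d$, $P,Q\in\mathcal E_d$, $g\in\G_\delta(P)$, $g'\in\G_\delta(Q)$ and $S,J$ with
\[
\TV(P_g,Q_{g'})\le\eps,\qquad\inf_y\bigl\{L_{S,J}(y|P)+L_{S,J}(y|Q)\bigr\}\ge\frac{c(\delta,\delta')\,\eps^{\gamma(\delta')}}{\sqrt{\log(1/\eps)}} .
\]
\end{theorem}

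\section{Conclusions}\label{sec:concl}

Validity under MAR, resistance to outliers and freedom from a parametric model can be combined, at a price given by $\gamma(\delta)$. If every row is complete with probability at least $\delta>1/2$, the bias has the same order as for complete data. Below one half this fails for every method. It also fails, uniformly in the dimension, as soon as the normal model is enlarged to the elliptical family.

The results have limits. The procedure of Section~\ref{ssec:alg} uses $\delta$ and is not computationally practical. The lower bounds are worst-case statements. In the elliptical one, the dimension depends on $\eps$, the radial density vanishes on some intervals, and the hard imputation task concerns a pattern that does not occur in the sample. We have not determined the bias over $\mathcal E_d$ for fixed $d$ or for strictly decreasing generators, nor the subpolynomial factors in Theorem~\ref{thm:main}(c) and at $\delta=1/2$.

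\begin{thebibliography}{99}\small
\bibitem[Birg\'e(2006)]{Birge06} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\bibitem[Chen et al.(2018)]{CGR18} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\bibitem[Ch\'erief-Abdellatif and N\"af(2026)]{CAN26} Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
\bibitem[Danilov et al.(2012)]{DYZ12} Danilov, M., Yohai, V. J. and Zamar, R. H. (2012). Robust estimation of multivariate location and scatter in the presence of missing data. \emph{J. Amer. Statist. Assoc.} 107, 1178--1186.
\bibitem[Efron(1967)]{Efron67} Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.
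\bibitem[Huber(1964)]{Huber64} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem[Janson(1997)]{Janson97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Le Cam(1973)]{LeCam73} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\bibitem[Liskevich and Perelmuter(1995)]{LP95} Liskevich, V. A. and Perelmuter, M. A. (1995). Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.} 123, 1097--1104.
\bibitem[Ma et al.(2024)]{Ma24} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\bibitem[Mart\'in et al.(2011)]{MMP11} Mart\'in, M., Mer\'i, J. and Popov, M. (2011). On the numerical index of real $L_p(\mu)$-spaces. \emph{Israel J. Math.} 184, 183--192.
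\bibitem[Mozharovskyi et al.(2020)]{MJH20} Mozharovskyi, P., Josse, J. and Husson, F. (2020). Nonparametric imputation by data depth. \emph{J. Amer. Statist. Assoc.} 115, 241--253. arXiv:1701.03513.
\bibitem[Rubin(1976)]{Rubin76} Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\bibitem[Sion(1958)]{Sion58} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem[Tukey(1975)]{Tukey75} Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proc. Int. Congress of Mathematicians} 2, 523--531.
\bibitem[van der Laan and Robins(2003)]{vdLR03} van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\bibitem[Zou et al.(2026)]{Zou26} Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
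\end{thebibliography}

\clearpage
\begin{center}{\Large\bf Supplementary materials}\end{center}

\section*{Proofs}

We start with two lemmas.

\begin{lemma}\label{lem:loss}
For every rule $y$, $|L_{S,J}(y|P)-L_{S,J}(y|Q)|\le5t$, where $t$ is the total variation distance between the laws of $(X_S,X_J)$ under $P$ and $Q$.
\end{lemma}

\noindent{\bf Proof:} The two conditional depth functions differ by at most $\TV(P^{x_S},Q^{x_S})$. The mean of this quantity under $P$ is the distance between $P(dx_S)P^{x_S}$ and $P(dx_S)Q^{x_S}$, which is at most $2t$ by the triangle inequality. Replacing the conditional laws therefore changes the deficit by at most $4t$. The integrand lies in $[0,1]$, so replacing the law of $X_S$ changes it by at most $t$.\epf

\begin{lemma}\label{lem:key}
Let $1<p<2$, $r=M_p^2$ and $\psi(x)=\mathrm{sign}(x)\min\{|x|,|x|^{p-1}\}$. Put $r(x)=r/2$ for $|x|\le r/2$ and $r(x)=r$ otherwise. Then every square integrable random variable $A$ satisfies
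\[
\E[A]\;\E[\psi(A)]\ge-\E[r(A)A\psi(A)].
\]
\end{lemma}

\noindent{\bf Proof:} By symmetry we may assume $u=\E A>0$, the case $u=0$ being trivial. We claim that for $x>u$ and $y\ge0$,
\begin{equation}\label{eq:two}
(u-r(y)y)(x-u)\psi(y)\le(r(x)x+u)(y+u)\psi(x).
\end{equation}
If $y\ge x$, the left side is at most $ux\psi(y)\le uy\psi(x)$, which suffices.

If $y<x$, put $\rho=\sqrt{r(y)}$, $s=\sqrt{y/x}$, $z=\sqrt{\psi(y)/\psi(x)}$ and $t=u/x$. Then
\begin{equation}\label{eq:angle}
z-s\le\rho(1+sz).
\end{equation}
For $y>r/2$, this follows from $z\le s^{p-1}$, the monotonicity of $(z-s)/(1+sz)$ in $z$, and the definition of $M_p$. For $y\le r/2$, either $x\le1$ and $z=s$, or $x>1$ and $z\le\sqrt y\le\rho$.

Since $r(x)\ge\rho^2$, the right side of \eqref{eq:two} minus the left side is at least $x^2\psi(x)$ times
\[
(\rho^2+t)(s^2+t)-z^2(t-\rho^2s^2)(1-t)=(1+z^2)(t-\rho s)^2+t\bigl\{(\rho+s)^2-z^2(1-\rho s)^2\bigr\}.
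\]
This is nonnegative, because \eqref{eq:angle} gives $0\le z(1-\rho s)\le\rho+s$. The claim follows.

Let $\chi=\sup_{y\ge0}(u-r(y)y)\psi(y)/(y+u)$, which lies in $[0,\infty)$ by \eqref{eq:two}. Then
\[
(r(x)x+u)\psi(x)\ge\chi\,(x-u)\qquad\text{for all }x\in\R .
\]
Indeed, this follows from \eqref{eq:two} for $x>u$, from the signs of the two sides for $0\le x\le u$, and from the definition of $\chi$ for $x<0$. Put $x=A$ and take expectations.\epf

\pf{Proposition~\ref{prop:op}} The operator $T$ is bounded and self-adjoint on $L_2(P)$, and
\begin{equation}\label{eq:coer}
\langle Tb,b\rangle=\sum_S\E[g_Sb_S^2]\ge\delta\|b\|_2^2 .
\end{equation}
This gives the first assertion. Let $b=T^{-1}f$ and $\eta=\|f\|_1>0$.

If $\delta>1/2$, then $\|b-Tb\|_1\le\sum_{S\ne[d]}\E[g_S(|b|+|b_S|)]\le2(1-\delta)\|b\|_1$. Hence $\|b\|_1\le\eta/(2\delta-1)$.

Let $\delta<1/2$ and $p=1/\gamma$, so that $r=\delta/(1-\delta)$. For $t>0$, apply Lemma~\ref{lem:key} to $b/t$ conditionally on $X_S$, multiply by $g_S$, and sum over $S\ne[d]$. This gives
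\[
\langle Tb,\psi(b/t)\rangle\ge\E\bigl[\{\delta-(1-\delta)r(b/t)\}\,b\,\psi(b/t)\bigr]=\frac{\delta}{2t}\,\E\bigl[b^2;\,|b|\le rt/2\bigr].
\]
On the other hand, $|\psi(b/t)|\le t^{1-p}(1+|b|)$, and $\E[|f|(1+|b|)]\le\eta+\|f\|_2^2/\delta\le C\eta$. Therefore
\[
\E[b^2;\,|b|\le\sigma]\le C\eta\,\sigma^{2-p}\qquad\text{for all }\sigma>0 .
\]
It follows that $\E[|b|;\,\sigma/2<|b|\le\sigma]\le C\eta\sigma^{1-p}$. Sum over $\sigma=2^j\eta^{1/p}$, $j\ge1$, and bound the contribution of $\{|b|\le\eta^{1/p}\}$ by $\eta^{1/p}$. Since $p>1$, we obtain $\|b\|_1\le C\eta^{1/p}$.\epf

\pf{Theorem~\ref{thm:stab}} Write $h=h(R,R')$ and $\bar P=(P+Q)/2$. Define $a$ by $P=(1+a)\bar P$ and $Q=(1-a)\bar P$. Then $|a|\le1$ and $\TV(P,Q)=\|a\|_1$. Norms and conditional expectations are taken under $\bar P$.

Suppose first that $P$ and $Q$ have the same null sets. Then $\bar g=(g+g')/2$ belongs to $\G_\delta(\bar P)$. Let $T=T_{\bar P,\bar g}$. On pattern $S$, the measure $P_g-Q_{g'}$ has density
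\begin{equation}\label{eq:DS}
D_S=g_S(1+a_S)-g'_S(1-a_S)=g_S-g'_S+2\bar g_Sa_S
\end{equation}
with respect to the law of $X_S$. Both mechanisms sum to one, so
\begin{equation}\label{eq:exact}
2Ta=\sum_SD_S,\qquad\|Ta\|_1\le\TV(P_g,Q_{g'}).
\end{equation}
Let $v,v'$ be the densities of $P_g,Q_{g'}$ with respect to $\bar P_{\bar g}$. They lie in $[0,4]$, and \eqref{eq:exact} says that $2Ta=\E[(v-v')(O)|X]$ in the model $(\bar P,\bar g)$.

Let $\tilde v,\tilde v'$ be the densities of the absolutely continuous parts of $R,R'$ with respect to $\bar P_{\bar g}$, truncated at $4$. Then $\|v-\tilde v\|_1$ and $\|v'-\tilde v'\|_1$ are at most $2\eps$, and
\[
\|\tilde v-\tilde v'\|_2\le4\,\|\sqrt{\tilde v}-\sqrt{\tilde v'}\|_2\le4\sqrt2\,h .
\]
Hence $Ta=f_1+f_2$, where $f_2=\frac12\E[\tilde v-\tilde v'|X]$ satisfies $\|f_2\|_2\le3h$, while $|f_1|\le4$ and $\|f_1\|_1\le2\eps$. Proposition~\ref{prop:op} gives $\|a\|_1\le C\eps^\gamma+3h/\delta$.

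In general, let $A$ be the event that a row is complete and lies in $\{a=1\}$. Then $Q_{g'}(A)=0$ and $R(A)\le2R'(A)+4h^2$. Consequently
\[
\delta P(|a|=1)\le P_g(A)\le3\eps+4h^2 ,
\]
and the same bound holds for $Q$. Put $\eps_1=(3\eps+4h^2)/\delta$. Since $\gamma\ge1/2$ and $h\le 1$, we have $\eps_1^\gamma\le C(\eps^\gamma+h)$, so we may assume $\eps_1<1$. Conditioning $P$ and $Q$ on $\{|a|<1\}$ gives laws with the same null sets. It moves the full and the observed laws by at most $\eps_1$ in total variation. The first part, applied with $\eps+\eps_1$, completes the proof.\epf

\pf{Corollary~\ref{cor:fixed}} Let $R_S$ be the part of $R$ on pattern $S$, and let $Q_S$ be the law of $X_S$ under $Q$. Self-consistency implies $R_S\le Q_S$, and the densities $g'_S=dR_S/dQ_S$ sum to one $Q$-almost surely. Thus $R=Q_{g'}$. It also implies $Q\ge(1-\eps)\delta P$, so both mechanisms are valid under $\bar P$, and $\bar g_{[d]}\ge\delta/2$.

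In the notation of the previous proof, \eqref{eq:exact} gives $\|Ta\|_1\le\eps$. Then \eqref{eq:coer} and $|a|\le1$ give $\|a\|_2^2\le2\eps/\delta$. By \eqref{eq:DS},
\[
T_{\bar P,g}\,a=Ta+\tfrac12\sum_S(D_S-2\bar g_Sa_S)a_S .
\]
This function is bounded by one, and its $L_1$ norm is at most $2\eps+\|a\|_2^2\le C\eps$. Apply Proposition~\ref{prop:op} to $T_{\bar P,g}$.\epf

\pf{Theorem~\ref{thm:finite}} \emph{The tests.} Fix $i<j$ and put $s=s_{ij}$. For $R\in\mathcal C_i(s)$ and $\tilde R\in\mathcal C_j(s)$, \eqref{eq:stab} gives $4C_0s\le C_0\{3s+h(R,\tilde R)\}$. Hence $h(R,\tilde R)\ge s$.

Let $\Lambda$ be Lebesgue measure on each pattern, with a unit mass on the empty pattern. Consider first laws dominated by $\Lambda$. For $|\phi|\le1/2$ put
\[
V(\phi;R,\tilde R)=\int(\phi-\phi^2)\,dR-\int(\phi+\phi^2)\,d\tilde R .
\]
The choice $\phi=\frac12\,d(R-\tilde R)/d(R+\tilde R)$ gives $V\ge h^2(R,\tilde R)/2\ge s^2/2$. The function $V$ is concave and weak-$*$ upper semicontinuous in $\phi$ on a weak-$*$ compact ball of $L_\infty(\Lambda)$. It is affine and continuous in $(R,\tilde R)$ on a convex set. By the minimax theorem of \citet{Sion58}, a single $\phi$ satisfies $V\ge s^2/2$ for all dominated pairs.

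Choose a version of $\phi$ with values in its essential range. The inequality then holds for all pairs. To see this, take a $\Lambda$-null set that carries the singular parts of the laws involved, including the auxiliary laws $R'$. Replace each point of this set by a draw from a dominated law on which $\phi$ differs from its value at that point by at most $\eta$. This Markov kernel fixes dominated laws and contracts $h$ and $\TV$, so it preserves membership in the two sets. It changes $V$ by at most $4\eta$, and $\eta>0$ is arbitrary.

Consequently there is $t$ with $\int(\phi-\phi^2)dR\ge t+s^2/4$ on $\mathcal C_i(s)$ and $\int(\phi+\phi^2)d\tilde R\le t-s^2/4$ on $\mathcal C_j(s)$. Declare that $i$ beats $j$ if
\begin{equation}\label{eq:test}
\sum_{l=1}^n\{\phi(O_l)-t\}\ge\log(\pi_j/\pi_i),
\end{equation}
and that $j$ beats $i$ otherwise. By Markov's inequality and $e^{\pm\phi}\le1\pm\phi+\phi^2$, under any law in $\mathcal C_i(s)$ the probability that $j$ beats $i$ is at most $(\pi_j/\pi_i)e^{-ns^2/4}$. The same holds with $i$ and $j$ interchanged.

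\emph{The selection.} Let $i$ be as in the theorem, and put
\[
s=\max\Bigl\{\eps^\gamma,\ h(P,P_i),\ 2\sqrt{\{\log(1/\pi_i)+x\}/n}\Bigr\}.
\]
The choice $R'=(1-\eps)(P_i)_g+\eps H$ shows that the true law lies in $\mathcal C_i(s')$ for every $s'\ge s$. A union bound over the $j$ with $\TV(P_i,P_j)>4C_0s$ shows that $\rho_i\le4C_0s$ with probability at least $1-e^{-x}$. Of any two candidates one beats the other, so $\TV(\hat P,P_i)\le\rho_i+1/n$. Also $\TV(P_i,P)\le\sqrt2\,s$. Finally, $L_{S,J}(\hat y_n|\hat P)=0$, so Lemma~\ref{lem:loss} bounds the deficit.\epf

\pf{Proposition~\ref{prop:normal}} Use the notation of the proof of Theorem~\ref{thm:stab}. Here $a=\tanh(\ell/2)$, where $\ell=\log(dP/dQ)$ is a polynomial of degree at most two. Under either normal law, put $s=\|\ell\|_2$. Gaussian hypercontractivity gives $\|\ell\|_4\le3s$ \citep[Chapter~5]{Janson97}. By the Paley--Zygmund inequality, $|\ell|\ge s/2$ with probability at least $1/144$. Hence
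\[
\|a\|_2\ge\tanh(s/4)/12,\qquad\|a\|_4\le\min\{1,3s/2\}.
\]
It follows that $\|a\|_4\le K\|a\|_2$ under $\bar P$, with $K$ absolute. By \eqref{eq:coer} and H\"older's inequality,
\[
\delta\|a\|_2^2\le\|Ta\|_{4/3}\|a\|_4\le K\|Ta\|_1^{1/2}\|a\|_2^{3/2}.
\]
Thus $\|a\|_1\le K^2\delta^{-2}\|Ta\|_1$, and \eqref{eq:exact} finishes the proof.\epf

\pf{Proposition~\ref{prop:lin}} Take versions with $a_S\ge-1$. For $S\ne[d]$ put
\[
g'_S=\bar g_S/\max\{1,1+a_S\},\qquad g_S=(1+a_S)g'_S .
\]
Both are at most $\bar g_S$, and the observed laws agree on incomplete rows. On complete rows, $Q_{g'}-P_g$ has $P$-density
\[
a-\sum_{S\ne[d]}g'_S(a-a_S)=T_{P,\bar g}\,a+\sum_{S\ne[d]}(\bar g_S-g'_S)(a-a_S).
\]
Now $0\le\bar g_S-g'_S\le\bar g_S|a_S|$, and
\[
2\,\E[\bar g_S|a_S||a-a_S|]\le\E[\bar g_S\{a_S^2+(a-a_S)^2\}]=\E[\bar g_Sa^2].
\]
Sum over $S$.\epf

\pf{Proposition~\ref{prop:ladder}} By symmetry it suffices to treat indices up to $N$. For $e<N$, the weights of $a_e$ and $a_{e+1}$ in $b_e$ are in the ratio $\alpha:\beta w^{-2p}=\beta:\alpha$. Since $a_{e+1}=-w^2a_e$, we get $b_e=\kappa a_e$. Also $b_N=0$. In both cases
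\[
F_e=(1-\delta)\alpha(1-\kappa)\,m_ea_e\qquad(e\le N).
\]
This gives \eqref{eq:lad2}, because $|a_e|\ge\tau/2$ and $\sum_{i\le e}m_i\le Cm_e$. For $1\le i\le N$ we have $F_{i-1}=m_i(1-\delta)\beta(\kappa a_{i-1}-a_i)$, so
\[
m_ia_i-F_i+F_{i-1}=m_ia_i\bigl\{\delta+(1-\delta)\kappa(\alpha-\beta w^{-2})\bigr\}.
\]
This vanishes, since
\[
\kappa(\alpha-\beta w^{-2})=\frac{(w^p-w^2)(1-w^{p-2})}{(1+w^p)^2}=-M_p^2=-\frac{\delta}{1-\delta}.
\]
The term $i=0$ is at most $m_0\le\tau^p$ in absolute value. Finally, $\sum_{i\le N}m_ia_i^2\le\tau^p\sum_{i\ge0}w^{(4-2p)i}\le C\tau^p$.\epf

\pf{Theorem~\ref{thm:table}} \emph{The law.} Fix $N$, and take positive integers $A>B$ with $A/B$ close to $\alpha/\beta$. The multiples of $A$ cut $[0,AB]$ into $B$ \emph{long} intervals, and the multiples of $B$ cut it into $A$ \emph{short} intervals. Call the cells of the common refinement \emph{pieces}. A long interval contains at most $A/B+2$ pieces, and a short one at most two. Put $k=\lceil\alpha/\beta\rceil+5$ and $d_0=k+1$.

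Draw a state $I$ with probabilities $m_i$. Of its links $I-1$ and $I$, the one nearer to $N$ receives a uniformly chosen long interval. The other, if it exists, receives a uniformly chosen short interval. For each of these links $e$ and each piece $\Pi$ of its interval, write down the label $(e,\Pi)$. Pad the list with blanks to length $k$ and permute it uniformly. Code the labels and the blank by distinct integers. Append a last coordinate, equal to $-1$ if $I\le N$ and to $0$ otherwise. Finally, add independent uniform noise on $[0,1)$ to all coordinates.

Let $P$ be the law of the resulting row. The row determines $I$, so we can define $a=a_I$ and $Q=(1+a)P$. Both laws are in $\mathcal A_{d_0}$.

\emph{The mechanism.} If $X_j$ carries the label $(e,\Pi)$, put
\[
\bar g_{\{j\}}(X_j)=(1-\delta)\,\frac{|\Pi|}{A+B}\,\bigl(1-\kappa\one\{e=N\}\bigr).
\]
All other probabilities of incomplete patterns are zero. Then $\bar g\in\G_\delta(P)$. A given label appears in position $j$ with probability $1/(kB)$ under a state that uses a long interval for its link, and $1/(kA)$ under a state that uses a short one.

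Both the conditional means and the total link probabilities are therefore those of the cascade, with $(\alpha,\beta)$ replaced by $(A,B)/(A+B)$ in $(u_e,u'_e)$. By continuity and \eqref{eq:lad1}, we can choose $A/B$ so that $\|Ta\|_1+\|a\|_2^2\le C\tau^p$. Proposition~\ref{prop:lin} provides $g,g'$ with $\TV(P_g,Q_{g'})\le C\tau^p$.

\emph{The deficit.} Take $S=\{1\}$ and $J=\{d_0\}$. With probability at least $2m_N/k$, the coordinate $X_1$ carries a label of link $N$. On this event $X_1$ has the same law under $P$ and $Q$, since $b_N=0$. At $z\in[-1,1]$, the two conditional distribution functions of $X_{d_0}$ are
\[
(1+z)/2\qquad\text{and}\qquad(1+z)/2-\tau(1-|z|)/4 .
\]
For a continuous univariate law, the loss of depth at $z$ is the distance of the distribution function from $1/2$. The two losses thus add up to at least $\max\{|z|/2,\tau(1-|z|)/4\}\ge\tau/8$, and to $1$ if $|z|>1$. So the two deficits add up to at least $c\tau$.

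Take the smallest $N\ge1$ with $C\tau^p\le\eps$. Then $\tau\ge c\eps^\gamma$. For $d>d_0$, append independent uniform coordinates that are observed only in complete rows.\epf

\pf{Theorem~\ref{thm:ell}} Use the cascade built for $\delta'$, with $p=1/\gamma(\delta')$. Constants now depend on $\delta$ and $\delta'$ only. Fix $N$ and put
\[
Z=1+2\sqrt{\log(1/\tau)},\qquad\lambda=1/Z,\qquad\Delta=c_0\tau/Z,
\]
where $c_0$ is a small constant. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function.

\medskip\noindent\emph{Step 1: flows that absorb a normal shift.} Let $\vartheta(x)=x\varphi(x)$ and
\[
\Psi(z)=\begin{cases}\Delta\sum_{j\ge1}\vartheta(z+j\lambda),&-\lambda\le z\le Z,\\[2pt] -\Delta\sum_{j\le0}\vartheta(z+j\lambda),&-Z\le z<-\lambda,\\[2pt] 0,&|z|>Z.\end{cases}
\]
For $x\ge0$, unimodality of $\vartheta$ on $[0,\infty)$ gives $\sum_{j\ge0}\vartheta(x+j\lambda)\le(1+x+Z)\varphi(x)$. For $|z|\le Z$, the ratio $\varphi(z+\lambda)/\varphi(z)$ lies in $[e^{-3/2},e]$. Hence
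\begin{equation}\label{eq:Psi}
0\le\Psi(z)\le C\Delta Z\min\{\varphi(z),\varphi(z+\lambda)\}.
\end{equation}
For $|z|\le Z-1$, the quantity $\Delta\vartheta(z)+\Psi(z)-\Psi(z-\lambda)$ vanishes unless $-\lambda\le z<0$. On that interval it equals $\Delta\sum_{j\in\mathbb Z}\vartheta(z+j\lambda)$, which is $O(Z^2e^{-2\pi^2Z^2})=O(\tau^2)$ by Poisson summation. Define
\begin{align*}
r_i(z)&=m_i\Delta z+\frac{\one\{i=N\}\Psi(z)-\one\{i=N+1\}\Psi(z-\lambda)}{\varphi(z)},\\
G(z)&=\frac{\Psi(z)}{m_N(\tau+\Delta\lambda)}\Bigl\{\frac1{\varphi(z)}+\frac1{\varphi(z+\lambda)}\Bigr\}.
\end{align*}
For $|z|>Z-1$ put $\eta_e(z)=0$. For $|z|\le Z-1$ define $\eta_e$ by
\[
F_e\eta_e(z)=\sum_{i\le e}r_i(z)\quad(e\le N),\qquad F_e\eta_e(z)=-\sum_{i>e}r_i(z)\quad(e>N).
\]
By \eqref{eq:Psi}, $|r_i(z)|\le Cm_i\Delta(Z+|z|)$. Together with \eqref{eq:lad2}, this shows that $|\eta_e|\le Cc_0$, and likewise $0\le G\le Cc_0$. Choose $c_0$ so that both bounds are at most $(\delta'-\delta)/4$. Put
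\[
U_i(z)=m_ia_i+r_i(z)-\{1+\eta_i(z)\}F_i+\{1+\eta_{i-1}(z)\}F_{i-1}.
\]
For $|z|\le Z-1$, the sum $r_i-\eta_iF_i+\eta_{i-1}F_{i-1}$ is zero if $i\ne N+1$. If $i=N+1$, it equals
\[
\sum_jr_j(z)=\{\Delta\vartheta(z)+\Psi(z)-\Psi(z-\lambda)\}/\varphi(z).
\]
The integral of $\sum_i|r_i|\varphi$ over $|z|>Z-1$ is at most $Ce^{-(Z-1)^2/2}=C\tau^2$. With \eqref{eq:lad1} we conclude that
\begin{equation}\label{eq:U}
\sum_i\int|U_i(z)|\varphi(z)\,dz\le C\tau^p .
\end{equation}

\noindent\emph{Step 2: a model with one missing coordinate per incomplete row.} This step has three parameters: an integer $k$, a width $\omega>0$, and a variance $v$ with $1/v$ an integer. All limits are taken in the order $k\to\infty$, then $\omega\to0$, then $v\to0$, with $N$ fixed.

Choose $x_0<\dots<x_{2N+1}$ with $x_N=0$, $x_{N+1}=\lambda$, and all other gaps equal to $1/v$. Put
\[
f_P(\xi)=\sum_im_i\one\{|\xi-x_i|\le\omega\},\qquad f_Q(\xi)=\sum_im_i(1+a_i)\one\{|\xi-x_i|\le\omega\}.
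\]
Let $\mathbb G$ be the law of independent centered normal variables $z_0,\dots,z_{k+1}$, where $z_0$ and $z_{k+1}$ have variance $1$ and the others have variance $v$. With $\xi=\sum_jz_j$, define
\[
P^\circ\propto f_P(\xi)\,\mathbb G,\qquad Q^\circ\propto f_Q(\xi)\,e^{\Delta z_0}\,\mathbb G .
\]
Let $I$ be the index with $|\xi-x_I|\le\omega$. Put $a=dQ^\circ/dP^\circ-1$ and $\tilde a=a_I+\Delta z_0$.

Under $P^\circ$, the density of $(\xi,z_0,z_{k+1})$ is proportional to
\[
f_P(\xi)\varphi(z_0)\varphi(z_{k+1})\exp\{-(\xi-z_0-z_{k+1})^2/(2kv)\}.
\]
By dominated convergence, as $k\to\infty$, the variables $I,z_0,z_{k+1}$ become independent with laws $(m_i)$, $\mathcal N(0,1)$, $\mathcal N(0,1)$. Similarly, the law of $(z_0,z_{k+1})$ under $Q^\circ$ tends to $\mathcal N(\Delta,1)\otimes\mathcal N(0,1)$ in total variation. Moreover $1+a\to(1+a_I)e^{\Delta z_0-\Delta^2/2}$, so that for large $k$,
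\begin{equation}\label{eq:second}
\|a\|_2^2+\|a-\tilde a\|_1\le C\Bigl(\sum_im_ia_i^2+\Delta^2\Bigr)\le C\tau^p .
\end{equation}

For $j=0,\dots,k$, pattern $j$ hides $z_j$ alone, so $s_j=\xi-z_j$ is observed. For each link, define $t_e$ and $\Gamma_e$ by
\[
\frac{\varphi_v(x_{e+1}-t_e)}{\varphi_v(x_e-t_e)}=\frac{u'_e}{u_e},\qquad\Gamma_e(s)=\frac{u_e\one\{|s-t_e|\le\omega\}}{2\omega\,\varphi_v(x_e-t_e)} .
\]
Then $t_e=(x_e+x_{e+1})/2+O(v)$, and hence
\begin{equation}\label{eq:far}
\varphi_v(x_i-t_e)/\varphi_v(x_e-t_e)\to0\qquad\text{for }i\notin\{e,e+1\}.
\end{equation}
Let $\chi_j$ be the indicator that $|z_0|\le k$ and that the empirical distribution function of $\{z_l:1\le l\le k,\ l\ne j\}$ is uniformly within $k^{-1/4}$ of that of $\mathcal N(0,v)$. Set
\[
\bar g_0=G(-s_0),\qquad\bar g_j=\frac{\chi_j}{k}\sum_e\{1+\eta_e(z_0)\}\Gamma_e(s_j)\quad(1\le j\le k).
\]
Each $\bar g_j$ is nonnegative and does not depend on $z_j$.

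We check that this mechanism is admissible. If some $\chi_j$ equals one, then
\[
\frac1k\sum_{j=1}^k\Gamma_e(s_j)=(\Gamma_e*\varphi_v)(\xi)+O(k^{-1/4})
\]
uniformly, for fixed $v$ and $\omega$. Uniformly over $|\xi-x_i|\le2\omega$, the convolution tends to $u_e$ if $i=e$, to $u'_e$ if $i=e+1$, and to $0$ otherwise, by \eqref{eq:far}. Since $u_i+u'_{i-1}\le1-\delta'$, the choice of $c_0$ ensures that eventually
\begin{equation}\label{eq:valid}
\sum_{j=0}^k\bar g_j\le1-\delta\quad\text{at every point with }\min_i|\xi-x_i|\le2\omega\text{ or }|z_0|>k .
\end{equation}

Next we compute $T\tilde a$ for $T=T_{P^\circ,\bar g}$. All $\chi_j$ equal one with $P^\circ$-probability tending to one, by the Dvoretzky--Kiefer--Wolfowitz inequality and the bound $dP^\circ/d\mathbb G=O(\sqrt k)$. In pattern $j\ge1$, the value $z_0$ is observed, and the conditional density of $\xi$ is proportional to $f_P(\xi)\varphi_v(\xi-s_j)$. By \eqref{eq:far}, the conditional mean of $a_I$ tends to $b_e$ uniformly on $|s_j-t_e|\le\omega$. Up to $o(1)$ in $L_1$, these patterns therefore contribute to the last sum in \eqref{eq:T} the amount
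\[
(1+\eta_I)u_I(b_I-a_I)+(1+\eta_{I-1})u'_{I-1}(b_{I-1}-a_I)=\frac{-(1+\eta_I)F_I+(1+\eta_{I-1})F_{I-1}}{m_I},
\]
where the $\eta$'s are evaluated at $z_0$.

In pattern $0$, the conditional density of $\xi$ is proportional to $f_P(\xi)\varphi(\xi-s_0)$, and only values $t=-s_0\in[-Z,Z]$ matter. In the limit, $(I,z_0)$ equals $(N,t)$ or $(N+1,t+\lambda)$, with odds $\varphi(t):\varphi(t+\lambda)$. The other states are at distance at least $1/v$, and their contribution to the conditional mean vanishes by the normal tail bound. The two values of $\tilde a$ differ by $\tau+\Delta\lambda$. The function $G$ is bounded and has finitely many discontinuities, so by its definition pattern $0$ contributes
\[
\frac{\one\{I=N\}\Psi(z_0)-\one\{I=N+1\}\Psi(z_0-\lambda)}{m_N\varphi(z_0)},
\]
again up to $o(1)$ in $L_1$.

Altogether, $\|T\tilde a-U_I(z_0)/m_I\|_1\to0$. By \eqref{eq:U}, \eqref{eq:second} and the $L_1$ contractivity of $T$, we may fix $v$ and $\omega$ so that $\|Ta\|_1+\|a\|_2^2\le C\tau^p$ for all large $k$. Proposition~\ref{prop:lin} then gives mechanisms $g,g'$ that satisfy \eqref{eq:valid} and
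\begin{equation}\label{eq:circ}
\TV(P^\circ_g,Q^\circ_{g'})\le C\tau^p .
\end{equation}

\noindent\emph{Step 3: elliptical laws.} Let $\ell$ be a large multiple of $1/v$. Consider $W=(W_0,\dots,W_{k+1})$, where $W_0$ and $W_{k+1}$ have dimension $\ell$ and the other blocks have dimension $v\ell$. Put
\[
z_j=\frac{\|W_j\|^2-\dim W_j}{\sqrt{2\ell}},\quad\xi=\sum_jz_j,\quad\theta=\Delta\sqrt{2/\ell},\quad q(W)=\|W\|^2-\theta\|W_0\|^2 .
\]
Let $P$ and $Q$ have densities proportional to
\[
f_P(\xi)\,e^{-\|W\|^2/2}\qquad\text{and}\qquad f_Q(\xi-\theta z_0)\,e^{-q(W)/2}.
\]
Here $\xi$ is an affine function of $\|W\|^2$, and $\xi-\theta z_0$ is an affine function of $q(W)$. Both laws are therefore elliptical, with almost everywhere continuous densities.

Hide the block $W_j$ with probability $g_j(z)$ under $P$, and with probability $g'_j(z)$ under $Q$. These probabilities depend only on observed blocks. By \eqref{eq:valid}, the mechanisms belong to $\G_\delta(P)$ and $\G_\delta(Q)$ as soon as $\theta k\le\omega$.

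The normal laws proportional to $e^{-\|W\|^2/2}$ and $e^{-q(W)/2}$ make the $z_j$ independent. As $\ell\to\infty$, the local limit theorem for the chi-squared density shows that the laws of $z$ converge in total variation to $\mathbb G$, and to $\mathbb G$ with $z_0$ shifted by $\Delta$. The functions $f_P,f_Q$ are bounded and almost everywhere continuous. Hence the laws of $z$ under $P$ and $Q$ converge in total variation to $P^\circ$ and $Q^\circ$. Given $z$, the directions of the blocks are independent and uniform under both laws. So \eqref{eq:circ} gives $\TV(P_g,Q_{g'})\le C\tau^p$ for large $\ell$.

\medskip\noindent\emph{Step 4: the deficit.} Take as data vector
\[
X=(W_0+W_{k+1},W_1,\dots,W_k,W_{k+1}).
\]
This linear map preserves ellipticity. The last block is never hidden, so observed rows in the two coordinate systems determine each other. The conclusions of Step~3 thus hold for $X$.

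Let $S$ be the first block and $J$ the last. Take $k$ and then $\ell$ large. By Steps~2 and~3, the laws of $(W_0,W_{k+1})$ under $P$ and $Q$ are then arbitrarily close in total variation to
\[
\mathcal N(0,\mathrm{Id})\otimes\mathcal N(0,\mathrm{Id})\qquad\text{and}\qquad\mathcal N\bigl(0,(1-\theta)^{-1}\mathrm{Id}\bigr)\otimes\mathcal N(0,\mathrm{Id}).
\]
By Lemma~\ref{lem:loss}, it suffices to bound the deficits under these two normal laws.

Under them, the conditional laws of $X_J$ are spherical normal, with coordinate variances at most one and with means $X_S/2$ and $X_S(1-\theta)/(2-\theta)$. If $\|X_S\|^2\ge\ell/2$, the means are at least $\Delta/4$ apart. The Tukey depth of $z$ in $\mathcal N(\mu,\sigma^2\mathrm{Id})$ is $1-\Phi(\|z-\mu\|/\sigma)$. So on this event the two losses of depth add up to at least $\Phi(\Delta/8)-1/2$, whatever value is imputed.

The event has probability tending to one. By Pinsker's inequality, the two laws of $X_S$ are within $C\theta\sqrt\ell\le C\Delta\le1/4$ in total variation when $c_0$ is small. The two deficits therefore add up to at least $c\Delta$. Take the smallest $N\ge1$ with $C\tau^p\le\eps$. Then $\Delta\ge c\,\eps^{1/p}/\sqrt{\log(1/\eps)}$.\epf

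\pf{Theorem~\ref{thm:main}} \emph{Upper bounds.} For (a), take as candidates all histograms on finitely many dyadic cubes with rational heights, with any positive weights summing to at most one. Let $P\in\mathcal A_d$. On finer and finer dyadic grids covering growing boxes, replace its density by its infimum on each cube, rounded down to a rational number with vanishing error. These step functions converge to the density almost everywhere and in $L_1$. After normalization they are candidates $P_i\ll P$ with $h(P,P_i)\to0$. Apply Theorem~\ref{thm:finite} with $x=\log n$, let $n\to\infty$, and then let $h(P,P_i)\to0$. This proves (a) and the upper bound in (c).

For (d), take as candidates the normal laws with rational parameters. By Proposition~\ref{prop:normal} and $\TV\le\sqrt2\,h$, inequality \eqref{eq:stab} holds between candidates with $\gamma$ replaced by $1$. The proof of Theorem~\ref{thm:finite} uses \eqref{eq:stab} only between candidates, so it yields the bound $C\eps$.

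\emph{Lower bounds.} We use the two-point argument of \citet{CGR18}. If $\TV(P_g,Q_{g'})\le\eps$, the measure $(1-\eps)\max\{P_g,Q_{g'}\}$ has mass at most one. Add the remaining mass on complete rows. The resulting law has the form \eqref{eq:model} for both $(P,g)$ and $(Q,g')$. Every procedure then has the same distribution in the two models, so
\[
B(\mathcal P,\delta,\eps)\ge\tfrac12\inf_y\bigl\{L_{S,J}(y|P)+L_{S,J}(y|Q)\bigr\}\qquad\text{whenever }P,Q\in\mathcal P .
\]
Take $\mathcal N(0,\mathrm{Id})$ and its shift by $\eps$ in the first coordinate, with no missing values, $S=\varnothing$ and $J=\{1\}$. This gives the bound $c\eps$ for all three classes, which settles (d), and also (b) and (c) for $\delta>1/2$. For $\delta<1/2$, Theorem~\ref{thm:table} gives (b). Theorem~\ref{thm:ell} gives (c) on letting $\delta'\downarrow\delta$, by the continuity of $\gamma$.\epf

\end{document}
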